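# Distributed training of linear classifiers at a communication cost set by the feature vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free bounds on the communication needed to train a linear classifier usually grow polynomially as the regularizer shrinks or the loss becomes less smooth. We ask whether the feature vectors alone can control this cost. For examples partitioned over $P$ nodes we define a finite constant $\Gamma$, which measures how much the nodes can cancel each other on linearly separable labelings. We give a parameter mixing method that needs $O(\Gamma\sqrt P)$ communication passes, up to logarithmic factors, for all convex losses, including the hinge loss. The losses, the labels, the regularization constant and the accuracy enter only through the logarithms. The nodes need not have similar data or a common minimizer. For span methods we prove that the factor $\Gamma\sqrt P$ is optimal and that some logarithmic dependence on the regularizer is unavoidable. The same method minimizes any separable convex function over a subspace, with a number of projections that is nearly linear in the Stewart–Todd constant $\bar\chi$.

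## 1 Introduction

When the examples of a learning problem are spread over a cluster, much of the training time goes into exchanging vectors. We call one aggregation of a vector from each node a *pass*. We study the number of passes needed to minimize

$$f(w)=\frac\lambda2\|w\|^2+\sum_{i=1}^n l_i(x_i\cdot w),\qquad w\in\mathbb R^m, \tag{1}$$

where $\lambda>0$ and the examples are partitioned over $P$ nodes. Each $l_i:\mathbb R\to\mathbb R$ is convex and incorporates the label of its example.

The FADL method of Mahajan et al. (2013) has each node minimize a gradient-corrected local approximation of $f$, and then mixes the minimizers. Its analysis rests on an angle. The cosine between the resulting direction and the negative gradient is at least $1/\kappa$, where $\kappa$ is the condition number. This angle degenerates as $\lambda\to0$. It is not available at all for the hinge loss, and the authors leave non-differentiable functions for future work.

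Later work has improved the dependence on conditioning. If the local Hessians are within $\delta$ of each other, about $\sqrt{1+\delta/\lambda}\,\log(1/\epsilon)$ passes suffice (Kovalev et al., 2022; Jiang et al., 2024). For Lipschitz losses, accelerated methods need about $1/\sqrt{\lambda\epsilon}$ passes (Ma et al., 2021). Both orders are optimal when the data may be chosen to suit $\lambda$ and $\epsilon$ (Arjevani and Shamir, 2015).

Linear convergence is also known for some non-smooth problems. For the hinge loss it holds with an error-bound constant that is specific to the loss and to $\lambda$ (Lee and Roth, 2015). It holds for linearly independent examples, because the dual is then strongly concave. Cutting plane methods handle every loss, but they pay a factor $m$ (Nemirovski and Yudin, 1983). This suggests a question about the angle itself. **Q1.** *Is there an angle, determined by the feature vectors and their partition, that controls the cost of parameter mixing for all losses and all $\lambda$ at once?*

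There is one, but it does not involve the search direction. Move all nodes by a common vector, and let $u_p$ be the resulting change in the loss gradient of node $p$. By convexity, the signs of the coefficients of the examples in these changes form a linearly separable labeling. This limits cancellation between the nodes:

$$\sum_p\|u_p\|^2\le\Gamma^2\Big\|\sum_pu_p\Big\|^2, \tag{2}$$

with a constant $\Gamma$ that depends only on the $x_i$ and the partition. Equivalently, the angle between $(u_1,\dots,u_P)$ and the subspace of equal vectors has cosine at least $1/(\Gamma\sqrt P)$. We are then led to ask: **Q2.** *How many passes does a given value of this angle require?*

The paper makes three contributions.

1. We give a method for minimizing a strongly convex function over a subspace under such an angle condition, with no smoothness assumption (Section 2).
2. We deduce that (1) can be solved in $O(\Gamma\sqrt P\log^{5/2}(G^2/(\lambda\epsilon)))$ passes, where $G$ bounds the subgradients (Section 3). This answers **Q1**.
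3. We prove a lower bound of order $\Gamma\sqrt{P\log(1/\lambda)}$ for span methods (Section 4). This answers **Q2** for such methods, up to logarithms.

A side contribution on separable convex and linear programs is given in Subsection 3.5. Section 5 discusses related ideas and limitations, and the proofs are in the appendices.

## 2 Basic method

Let $E$ be a Euclidean space and $V$ a subspace. Let $\Pi$ be the orthogonal projection onto $V$, and put $\Pi^\perp=I-\Pi$. Given $F:E\to\mathbb R$, we minimize its restriction $f$ to $V$. We count applications of $\Pi$ and treat proximal steps on $F$ as free. We make two assumptions.

**A1.** $F$ is $\sigma$-strongly convex, with $\sigma>0$.

**A2.** There is $B\ge1$ with the following property. For all $a\in E$, $y\in\partial F(a)$ and $g'\in V$, there exist $a'\in a+V$ and $y'\in\partial F(a')$ such that $\Pi y'=g'$ and

$$\|y'-y\|\le B\,\|\Pi(y'-y)\|. \tag{3}$$

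Condition (3) says that $y'-y$ makes an angle of at most $\cos^{-1}(1/B)$ with $V$. If $\nabla F$ is $L$-Lipschitz, A2 holds with $B=\sqrt{L/\sigma}$, since

$$\|y'-y\|^2\le L\,\Pi(y'-y)\cdot(a'-a)\le (L/\sigma)\|\Pi(y'-y)\|^2.$$

Our interest is in cases where $B$ is much smaller, or where no such $L$ exists. We write $w^\star$ for the minimizer of $f$ and $f^\star=f(w^\star)$. Note that $\partial f(w)=\Pi\,\partial F(w)$.

The method works with pairs $(a,y)$, $y\in\partial F(a)$, in which $a$ may lie slightly outside $V$. Given $w^r\in V$, $z\in E$ and $s>\tau>0$, define for $v\in V$

$$a(v)=\arg\min_a\Big\{F(a)+\frac{\|a-z-v\|^2}{2\tau}\Big\},\qquad y(v)=\frac{z+v-a(v)}\tau\in\partial F(a(v)), \tag{4}$$

$$\psi(v)=(s-\tau)\min_a\Big\{F(a)+\frac{\|a-z-v\|^2}{2\tau}\Big\}+\frac12\|\Pi z+v-w^r\|^2 .$$

The minimum here is a Moreau envelope, so it is convex with a $1/\tau$-Lipschitz gradient. Hence $\psi$ is 1-strongly convex, and its gradient

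$$\nabla\psi(v)=(s-\tau)\Pi y(v)+\Pi z+v-w^r=\Pi\big(a(v)+s\,y(v)\big)-w^r \tag{5}$$

is $s/\tau$-Lipschitz. One gradient costs one projection.

To reduce $\|\nabla\psi\|$ we use the method OGM-G of Kim and Fessler (2021, Theorem 6.1). It is a fixed-step first-order method. For a convex $\psi$ with an $M$-Lipschitz gradient, it uses $T$ gradients and returns $v_T$ with

$$\|\nabla\psi(v_T)\|^2\le\frac{4M\,(\psi(v_0)-\min\psi)}{(T+1)^2}. \tag{6}$$

> **Algorithm 1.** Choose $w^0\in V$. For $r=0,1,\dots$:
>
> 1. Set $a^0=w^r$, choose $y^0\in\partial F(a^0)$ and compute $g^0=\Pi y^0$. Exit if $g^0=0$. If $r=0$, set $R_0=\|g^0\|/\sigma$.
> 2. Set $R_r=2^{-r}R_0$, $\ s_0=R_r/\|g^0\|$, $\ N=\max\{1,\lceil\log_2(8/(\sigma s_0))\rceil\}$, $\ M=20NB^2+1$ and $T=\lceil\sqrt{32M}\rceil$.
> 3. For $j=1,\dots,N$:
>    - Set $s=s_j=2^js_0$, $\ \tau=s/M$ and $z=a^{j-1}+\tau y^{j-1}$.
>    - Run $T$ steps of OGM-G on $\psi$ from $v_0=0$.
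>    - Set $(a^j,y^j)=(a(v_T),y(v_T))$.
> 4. Set $w^{r+1}=\Pi a^N$.

Step 3 follows the proximal path from $w^r$ towards $w^\star$. Each stage pushes $a^j$ a little further from $V$, and this error is not repaired until step 4. The next lemma shows that the error does little harm and grows slowly.

**Lemma 1.** Assume A1 and A2, and let $y\in\partial F(a)$.

(i) The unique $u\in V$ with $\Pi y\in\partial f(u)$ satisfies $\|u-\Pi a\|\le B\|\Pi^\perp a\|$.

(ii) If $\tau>0$, $y^+\in\partial F(a^+)$ and $(a^++\tau y^+)-(a+\tau y)\in V$, then $\|\Pi^\perp(a^+-a)\|\le\tau B\|\Pi(y^+-y)\|$.

The two parts together bound the damage from one stage by $O(B^2R_r/M)$. A stage costs only $O(\sqrt M)$ projections, and this is why the total cost is linear in $B$.

**Theorem 2.** Under A1 and A2, Algorithm 1 satisfies $\|w^r-w^\star\|\le2^{-r}R_0$ for all $r$. Moreover:

(a) Let $G$ bound the norms of the subgradients of $f$ within distance $R_0$ of $w^\star$, and let $0<\epsilon\le G^2/\sigma$. Then $f(w^r)-f^\star\le\epsilon$ is reached within

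$$29\,B\,\log_2^{5/2}\frac{16G^2}{\sigma\epsilon}$$

projections.

(b) Suppose $\nabla f$ is $L$-Lipschitz, and let $\kappa=L/\sigma$ and $0<\epsilon<1$. Then $f(w^r)-f^\star\le\epsilon\,(f(w^0)-f^\star)$ is reached within $O(B\log^{3/2}(2\kappa)\log(2\kappa/\epsilon))$ projections.

## 3 Distributed training

Let $I_p$ index the examples of node $p$, and put

$$f_p(w)=\frac\lambda2\|w\|^2+P\sum_{i\in I_p}l_i(x_i\cdot w).$$

The objective (1) is the average of the $f_p$.

### 3.1 Our approach

Take $E=(\mathbb R^m)^P$ with the inner product $\frac1P\sum_pa_p\cdot a_p'$. Let $V=\{(w,\dots,w)\}$ and $F(a)=\frac1P\sum_pf_p(a_p)$. Then $y\in\partial F(a)$ means that $y_p\in\partial f_p(a_p)$ for all $p$, and A1 holds with $\sigma=\lambda$. The projection $\Pi$ is averaging, so one projection is one pass.

Problem (4) splits over the nodes. Node $p$ minimizes

$$\hat f_p(w)=f_p(w)-y_p^{j-1}\cdot w+\frac1{2\tau}\|w-a_p^{j-1}-v\|^2. \tag{7}$$

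For smooth losses, $a_p^{j-1}=w^r$ and $v=-\tau\nabla f(w^r)$, this is the Nonlinear approximation of FADL with the proximal term of Shamir et al. (2014). The main difference here is that each node keeps its own base point $a_p^j$ from stage to stage. The base points are merged only in step 4.

### 3.2 The angle of a data set

Call $c\in\mathbb R^n$ *separable* if there is a $v$ such that $c_i\,(x_i\cdot v)>0$ whenever $c_i\ne0$. In other words, the signs of $c$ form a linearly separable labeling of a subset of the examples. Put $u_p=\sum_{i\in I_p}c_ix_i$. We define $\Gamma$ as the least number $\ge1$ for which (2) holds for every separable $c$. It does not change if examples are rescaled, or repeated within a node.

**Lemma 3.**

(a) $\Gamma\le1/\gamma<\infty$, where $\gamma$ is the smallest margin of a linearly separable labeling of a subset of the normalized examples.

(b) If any two examples on different nodes are parallel or orthogonal, then $\Gamma=1$.

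(c) If the examples fall into groups that span mutually orthogonal subspaces, then $\Gamma$ is at most the largest constant of a group.

(d) Replacing each $x_i$ by $Ax_i$, with $A$ injective, multiplies $\Gamma$ by at most the condition number $\operatorname{cond}(A)$.

(e) If each example is the difference of two coordinate vectors of $\mathbb R^k$, then $\Gamma\le k$.

For instance, take pairwise comparisons within disjoint groups of at most $k$ items, where the items' feature vectors are the columns of an injective matrix $A$. Then $\Gamma\le k\operatorname{cond}(A)$. This holds for any number of groups, any number of comparisons and any partition. The method does not need to know the groups or $A$.

### 3.3 Convergence theory

**Lemma 4.** For all convex losses and all $\lambda>0$, A2 holds with $B=\Gamma\sqrt P$.

At a kink of a loss, the subgradient can change while the prediction stays fixed, so an arbitrary change of subgradients need not be separable. The proof shows that a separable change can always be selected. Lemma 4 and Theorem 2 give the main result.

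**Theorem 5.** For any partition, any convex losses and any $\lambda>0$, the distributed form of Algorithm 1 reaches $f(w)-f^\star\le\epsilon$ within

$$29\,\Gamma\sqrt P\,\log_2^{5/2}\frac{16G^2}{\lambda\epsilon}$$

passes, where $G$ and $\epsilon$ are as in Theorem 2(a). For 1-Lipschitz losses, such as the hinge and logistic losses, and $w^0=0$, one can take $G=3\sum_i\|x_i\|$. For losses with Lipschitz derivatives, Theorem 2(b) holds with $B=\Gamma\sqrt P$.

### 3.4 Practical implementation

In a pass, node $p$ contributes the single vector $a_p(v)+s\,y_p(v)$ and receives the average. An AllReduce operation is therefore enough. Every node can carry out the OGM-G update itself.

The constant $\Gamma$ need not be known. Given $G$ and $\epsilon$, run the method with the guesses $B=1,2,4,\dots$, and stop each run at the budget of Theorem 2(a). Keep the iterate with the smallest objective value, which needs only scalar communication. The first guess that is at least $\Gamma\sqrt P$ succeeds. So an $\epsilon$-optimal point is in hand within four times the bound of Theorem 5.

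### 3.5 Connections with linear programming

For a subspace $V\subset\mathbb R^n$, let

$$\bar\chi(V)=\sup\{\|Dv\|/\|\Pi Dv\| : 0\ne v\in V,\ D\text{ positive diagonal}\}.$$

This is the supremum of the norms of the diagonally weighted projections onto $V$, and it is finite (Stewart, 1989; Todd, 1990). The constant $\Gamma$ is an analogue that only counts cancellation between different nodes.

**Corollary 6.** Let $F(z)=\sum_i\phi_i(z_i)$ be convex and $G_0$-Lipschitz on $\mathbb R^n$. Suppose it has a minimizer over $V$ of norm at most $R$, and let $0<\epsilon\le G_0R$. Then an $\epsilon$-optimal point of $V$ can be found with

$$O\big(\bar\chi(V)\log^{5/2}(2G_0R/\epsilon)\big)$$

orthogonal projections onto $V$, and the same order of coordinatewise proximal steps.

This covers a linear program $\min\{c\cdot z: z\in d+V,\ z\ge0\}$ with a finite optimum, through an exact penalty on negative coordinates. The cost vector, the right-hand side and the penalty weight enter only through the logarithm.

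Bounds governed by the constraint matrix have a long history. Hochbaum and Shanthikumar (1990) treat separable convex objectives by proximity and scaling, solving a linear program at each scale. The interior point method of Vavasis and Ye (1996) depends on $\log\bar\chi$, but has a polynomial factor in $n$ and solves new weighted systems at each step. The closest first-order result is that of Cole et al. (2024) for linear programs. Their number of gradient steps is polynomial in the dimensions and in a circuit imbalance measure. Corollary 6 allows any separable convex objective, is linear in $\bar\chi$ and has no further dimension factor. Its basic step, a fixed projection, is more expensive than theirs.

## 4 Lower bound

Consider quadratic local functions $f_p(w)=\frac12w\cdot H_pw-b_p\cdot w$. A *span method* obeys the following rules.

- Node $p$ starts with the vector $b_p$.
- Between passes, it may form arbitrary linear combinations of the vectors it holds and multiply them by $H_p$, any number of times.
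- In a pass, every node may send all of its vectors to every other node.
- The output is a vector held by some node.

This is essentially the model of Arjevani and Shamir (2015) without its coordinatewise scalings. It allows exact local minimization and proximal steps, since the inverse of a matrix is a polynomial in that matrix. It contains Algorithm 1 started from zero, as well as FADL started from zero with exact local solves.

**Theorem 7.** Let $P\ge2$, $k\ge1$, $\nu=k(P-1)$ and $0<\lambda\le(24\nu)^{-2}$. There is a problem (1) with $\Gamma\le6\sqrt k$, in which each loss is $t^2/2$ or linear, such that every span method needs at least

$$\min\Big\{\frac\nu2,\ \sqrt{\frac{\nu\ln(1/\lambda)}6}\Big\}-2$$

passes to find $w$ with $f(w)-f^\star\le\frac12(f(0)-f^\star)$.

Take $k=\lfloor\Gamma_0^2/36\rfloor$ and $\ln(1/\lambda)\le\nu$. Then halving the error on data with $\Gamma\le\Gamma_0$ can require $\Omega(\Gamma_0\sqrt{P\log(1/\lambda)})$ passes. These problems have $\kappa\le\lambda^{-2}$, so Theorem 5 is within a factor $O(\log^2(1/\lambda))$ of the lower bound.

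The proof uses the polynomial method (Minsky and Papert, 1969; Beals et al., 2001). The minimizer computes the OR of $\nu$ bits, while each pass raises the degree in those bits by at most one. The resulting order is the small-error degree of OR (Buhrman et al., 1999).

## 5 Discussion

Several ingredients of Algorithm 1 are known. Averaging Moreau envelopes is the proximal average (Yu, 2013), and Arjevani and Shamir (2015) suggest combining it with acceleration. Sweeping a proximal parameter through geometric scales goes back to alternating direction methods for commuting matrices (Peaceman and Rachford, 1955). Lemma 1(i) is a proximity theorem of the kind used in scaling algorithms. What we add is the use of the two bounds of Lemma 1 to carry the nodes' disagreement through all scales without correcting it.

Condition (3) resembles the bounded dissimilarity assumption of Li et al. (2020). That assumption concerns the gradients themselves, and if imposed everywhere it forces the nodes to share a minimizer. Given a shared minimizer, Anyszka et al. (2024) show that proximal averaging can avoid the condition number on diagonal quadratics. Condition (3) concerns changes of subgradients, and it holds for every data set.

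The results have four limitations.

- The constant $\Gamma$ can be very large. Two examples on different nodes at a small nonzero angle $\varphi$ already force $\Gamma\ge1/\varphi$. Theorem 5 improves on earlier bounds when $\Gamma\sqrt P$ is small compared with both $m$ and the conditioning terms of Section 1.
- We assume that the local problems (7) are solved exactly, and we report no experiments.
- The lower bound is for span methods, and its instance has dimension exponential in $\nu$.
- The correct power of the logarithm remains open.

## 6 Conclusion

A single angle, fixed by the feature vectors and their partition, bounds the communication needed to train a linear classifier with any convex loss. Parameter mixing with gradient-corrected local problems needs $\Gamma\sqrt P$ passes up to logarithms, without smoothness or similarity of the nodes. No span method has a better worst-case dependence on $\Gamma$ and $P$.

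## Appendix A: Complexity analysis

We derive parts (a) and (b) of Theorem 2 from the bound $\|w^r-w^\star\|\le R_r$, which is proved in Appendix B.

Since $M\le21NB^2$, we have $T\le26B\sqrt N+1\le27B\sqrt N$. An outer iteration therefore uses at most $NT+2\le29BN^{3/2}$ projections.

For (a), put $\ell=\log_2(16G^2/(\sigma\epsilon))$. Convexity gives $f(w^r)-f^\star\le GR_r$. Since $R_0\le G/\sigma$, the first $r$ with $GR_r\le\epsilon$ is at most $\ell$. In every earlier iteration $s_0\ge R_r/G>\epsilon/G^2$, and so $N\le\ell$. The total is at most $29B\ell^{5/2}$.

For (b), we have $\|g^0\|\le LR_r$ in iteration $r$, and so $N\le\log_2(16\kappa)$. Also $R_0^2\le2L(f(w^0)-f^\star)/\sigma^2$. Hence

$$f(w^r)-f^\star\le\frac L2R_r^2\le\kappa^24^{-r}(f(w^0)-f^\star),$$

and $O(\log(2\kappa/\epsilon))$ outer iterations suffice.

## Appendix B: Proofs

### Proofs of the results in Section 2

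**Proof of Lemma 1.** (i) For $e\in V^\perp$ and $g\in V$, let

$$\Phi(e,g)=\min_{v\in V}\{F(e+v)-g\cdot v\},$$

and let $x(e,g)$ be the minimizer. The function $-\Phi(e,\cdot)$ is the conjugate of a strongly convex function. It is therefore differentiable, with gradient $x(e,g)$. The function $\Phi(\cdot,g)$ is finite and convex. Writing out the subgradient inequality shows that, for $q\in V^\perp$,

$$q\in\partial_e\Phi(e,g)\iff q+g\in\partial F(e+x(e,g)). \tag{8}$$

Take $q\in\partial_e\Phi(e,g)$ and $g'\in V$, and apply A2 to the pair on the right of (8). Since $\Pi y'=g'$, the resulting point $a'$ equals $e+x(e,g')$. So $q'=\Pi^\perp y'$ lies in $\partial_e\Phi(e,g')$, and $\|q'-q\|\le B\|g'-g\|$. The same holds with $g$ and $g'$ exchanged.

The directional derivative of a finite convex function is the support function of its subdifferential. Thus the right derivatives of $t\mapsto\Phi(te,g)$ and $t\mapsto\Phi(te,g')$ differ by at most $B\|e\|\|g-g'\|$. Integrating over $[0,1]$ shows that

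$$g\mapsto\Phi(e,g)-\Phi(0,g)$$

is $B\|e\|$-Lipschitz. Its gradient is $x(0,g)-x(e,g)$, so $\|x(0,g)-x(e,g)\|\le B\|e\|$. For $e=\Pi^\perp a$ and $g=\Pi y$ we have $x(e,g)=\Pi a$ and $x(0,g)=u$. This proves (i).

(ii) Apply A2 to $(a,y)$ with $g'=\Pi y^+$, obtaining $(a',y')$. Put $q^+=\Pi^\perp(y^+-y)$ and $q'=\Pi^\perp(y'-y)$. Then

$$y^+-y'=q^+-q'\in V^\perp,\qquad \Pi^\perp(a^+-a')=\Pi^\perp(a^+-a)=-\tau q^+.$$

Monotonicity of $\partial F$ gives

$$0\le(y^+-y')\cdot(a^+-a')=-\tau\,(q^+-q')\cdot q^+.$$

Hence $\|q^+\|\le\|q'\|\le B\|\Pi(y^+-y)\|$, which proves (ii). ∎

**Proof of Theorem 2.** Strong convexity gives $\|w^0-w^\star\|\le R_0$. Fix $r$, write $R=R_r$, and assume $\|w^r-w^\star\|\le R$. Put

$$g^j=\Pi y^j,\qquad e^j=\Pi^\perp a^j,\qquad \rho^j=s_jg^j+\Pi a^j-w^r.$$

We show by induction that, for $0\le j\le N$,

$$\|\rho^j\|\le R,\qquad B\|e^j\|\le\frac{jR}{4N}. \tag{9}$$

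For $j=0$ this holds because $\|\rho^0\|=s_0\|g^0\|=R$ and $e^0=0$.

We first record a consequence of (9). Let $u^j\in V$ satisfy $g^j\in\partial f(u^j)$. By Lemma 1(i), $\|u^j-\Pi a^j\|\le R/4$. The vector

$$s_jg^j+(u^j-w^\star)=\rho^j+(u^j-\Pi a^j)+(w^r-w^\star)$$

therefore has norm at most $9R/4$. Strong convexity gives $g^j\cdot(u^j-w^\star)\ge\sigma\|u^j-w^\star\|^2$. Taking the inner product of the displayed vector with $g^j$, and then with $u^j-w^\star$, we obtain

$$s_j\|g^j\|\le\frac{9R}4,\qquad(1+\sigma s_j)\|u^j-w^\star\|\le\frac{9R}4. \tag{10}$$

Now suppose that (9) holds for $j-1$, and consider stage $j$. The choice of $z$ gives $a(0)=a^{j-1}$ and $y(0)=y^{j-1}$. By (5), (9) and (10),

$$\|\nabla\psi(0)\|=\|\rho^{j-1}+s_{j-1}g^{j-1}\|\le4R.$$

Since $\psi$ is 1-strongly convex, $\psi(0)-\min\psi\le\frac12\|\nabla\psi(0)\|^2\le8R^2$. Then (6) and $T^2\ge32M$ give $\|\rho^j\|=\|\nabla\psi(v_T)\|\le R$. This is the first half of (9).

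For the second half, (5) gives

$$\nabla\psi(v_T)-\nabla\psi(0)=(s-\tau)(g^j-g^{j-1})+v_T.$$

The gradient of the Moreau envelope is monotone, so $(g^j-g^{j-1})\cdot v_T\ge0$. It follows that $(s-\tau)\|g^j-g^{j-1}\|\le5R$. By (4),

$$(a^j+\tau y^j)-(a^{j-1}+\tau y^{j-1})=v_T\in V.$$

Lemma 1(ii) therefore applies, and it yields

$$B\|e^j-e^{j-1}\|\le\frac{5B^2R\,\tau}{s-\tau}=\frac{5B^2R}{M-1}=\frac R{4N}.$$

This completes the induction.

Finally, $\sigma s_N\ge8$, so (10) gives $\|u^N-w^\star\|\le R/4$. Hence

$$\|w^{r+1}-w^\star\|\le\|\Pi a^N-u^N\|+\|u^N-w^\star\|\le R/2.$$

Parts (a) and (b) now follow from Appendix A. ∎

### Proofs of the results in Section 3

**Proof of Lemma 3.** Let $c\neq0$ be separable, and put $u=\sum_pu_p$.

(a) There are finitely many labelings, so $\gamma>0$. Choose a unit vector $v$ with $\operatorname{sgn}(c_i)\,x_i\cdot v\ge\gamma\|x_i\|$ on the support of $c$. Then

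$$\sum_p\|u_p\|\le\sum_i|c_i|\|x_i\|\le\frac{u\cdot v}\gamma\le\frac{\|u\|}\gamma.$$

(b) If $x_i$ and $x_j$ are parallel, separability gives $c_ix_i\cdot c_jx_j\ge0$. So $u_p\cdot u_q\ge0$ for all $p\ne q$.

(c) The restriction of $c$ to a group is separable, and both sides of (2) add over the groups.

(d) If $v$ witnesses separability for the $Ax_i$, then $A^Tv$ does so for the $x_i$. Now bound $\|Au_p\|$ above and $\|Au\|$ below by the extreme singular values of $A$.

(e) View $c_ix_i$ as a flow of size $|c_i|$ along a directed edge, so that $u$ is the vector of net inflows. A separating $v$ increases strictly along each edge used, so the flow is acyclic. It decomposes into simple paths of total weight $\|u\|_1/2$. At any vertex $j$, inflow plus outflow is thus at most $\|u\|_1$, and so $\sum_p|u_p(j)|\le\|u\|_1$. Therefore $\sum_p\|u_p\|^2\le k\|u\|_1^2\le k^2\|u\|^2$. ∎

The next lemma deals with kinks.

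**Lemma 8.** Let $\alpha_i\in\partial l_i(t_i)$ and $\alpha_i''\in\partial l_i(t_i+x_i\cdot v)$ for all $i$. Then there are $\alpha_i'\in\partial l_i(t_i+x_i\cdot v)$ such that $\sum_i\alpha'_ix_i=\sum_i\alpha''_ix_i$ and $\alpha'-\alpha$ is separable.

**Proof.** The vectors $\alpha'$ that meet the first two requirements form a nonempty compact set. Choose one that minimizes $\|c\|_1$, where $c=\alpha'-\alpha$. Monotonicity of $\partial l_i$ gives $c_i(x_i\cdot v)\ge0$ for all $i$.

Suppose $c$ is not separable. By Gordan's theorem there is a nonzero $\mu\ge0$, supported on the support of $c$, with

$$\sum_i\mu_i\operatorname{sgn}(c_i)\,x_i=0.$$

The inner product of this sum with $v$ has only nonnegative terms. So $x_i\cdot v=0$ whenever $\mu_i>0$. For such $i$, both $\alpha_i$ and $\alpha_i'$ lie in the interval $\partial l_i(t_i+x_i\cdot v)$. For small $\eta>0$, replacing $\alpha_i'$ by $\alpha_i'-\eta\mu_i\operatorname{sgn}(c_i)$ therefore keeps both requirements and lowers $\|c\|_1$. This is a contradiction. ∎

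**Proof of Lemma 4.** Write $y_p=\lambda a_p+P\sum_{i\in I_p}\alpha_ix_i$ with $\alpha_i\in\partial l_i(x_i\cdot a_p)$. Given $g'$, let $v$ minimize $\frac1P\sum_pf_p(a_p+v)-g'\cdot v$, and put $a'_p=a_p+v$. By optimality there are $\alpha_i'\in\partial l_i(x_i\cdot a'_p)$ for which the vectors

$$y_p'=\lambda a_p'+P\sum_{i\in I_p}\alpha_i'x_i$$

average to $g'$. By Lemma 8 we may take $c=\alpha'-\alpha$ to be separable.

Let $u_p=\sum_{i\in I_p}c_ix_i$ and $u=\sum_pu_p$. Then $y_p'-y_p=\lambda v+Pu_p$, and $\Pi(y'-y)=\lambda v+u$. Monotonicity gives $v\cdot u\ge0$. Using (2) and $P\Gamma^2\ge1$, we get

$$\|y'-y\|^2=\lambda^2\|v\|^2+2\lambda\,v\cdot u+P\sum_p\|u_p\|^2\le P\Gamma^2\|\lambda v+u\|^2.\qquad∎$$

**Proof of Theorem 5.** The bounds follow from Lemma 4 and Theorem 2. For 1-Lipschitz losses, the loss part of every subgradient has norm at most $S=\sum_i\|x_i\|$. So $\lambda\|w^\star\|\le S$, and $\lambda R_0\le S$ when $w^0=0$. Within distance $R_0$ of $w^\star$, subgradients then have norm at most $\lambda(\|w^\star\|+R_0)+S\le3S$. ∎

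**Proof of Corollary 6.** Add $\frac\sigma2\|z\|^2$ to $F$, with $\sigma=\epsilon/R^2$. It suffices to solve the new problem to accuracy $\epsilon/2$.

To check A2, let $v\in V$ minimize the new function at $a+v$ minus $g'\cdot v$. Apply Lemma 8 to its coordinate functions, with $x_i$ the projection onto $V$ of the $i$-th coordinate vector. This gives a subgradient $y'$ at $a+v$ with $\Pi y'=g'$ and $y'-y$ separable. Separability means that $y'-y=D\hat v$ for some $\hat v\in V$ and some nonnegative diagonal $D$. Approximating $D$ by positive diagonal matrices gives (3) with $B=\bar\chi(V)$.

Now apply Theorem 2(a) from $w^0=0$. As in the previous proof, one can take $G=3G_0$. ∎

### Proof of the result in Section 4

**Lemma 9.** If $\pi$ is a real polynomial of degree at most $d$, with $1\le d\le\nu/2$, then

$$\pi(0)^2\le e^{3(d+1)^2/\nu}\sum_{j=1}^\nu\pi(j)^2.$$

**Proof.** Let $\Delta$ be the forward difference. The discrete Chebyshev polynomials

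$$t_h(x)=h!\,\Delta^h\Big[\binom xh\binom{x-\nu}h\Big],\qquad 0\le h<\nu,$$

have degree $h$ and are orthogonal on $\{0,\dots,\nu-1\}$. Their squared norms are $\frac\nu{2h+1}\prod_{i=1}^h(\nu^2-i^2)$ (Szegő, 1975, Section 2.8).

At $x=-1$ only one term of the difference is nonzero, and $|t_h(-1)|=\prod_{i=1}^h(\nu+i)$. Expand $\pi(x+1)$ in this basis and use the Cauchy–Schwarz inequality:

$$\pi(0)^2\le\Big(\sum_{h=0}^d\frac{2h+1}\nu\prod_{i=1}^h\frac{\nu+i}{\nu-i}\Big)\sum_{j=1}^\nu\pi(j)^2.$$

For $i\le\nu/2$ we have $(\nu+i)/(\nu-i)\le e^{4i/\nu}$. With $\theta=(d+1)^2/\nu$, the bracket is thus at most $\theta e^{2\theta}\le e^{3\theta}$. ∎

**Proof of Theorem 7.**

*The instance.* The weight vector has one block $w_\xi\in\mathbb R^k$ for each array of bits

$$\xi=(\xi_{ip})\in\{0,1\}^\nu,\qquad 1\le i\le k,\quad 2\le p\le P.$$

Let $|\xi|$ be the number of ones in $\xi$, and put $\beta_\xi=\big(\lambda/\binom\nu{|\xi|}\big)^{1/2}$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the coordinate vectors of a block, and put $\omega=k^{-1/2}\sum_i\mathbf e_i$. Block $\xi$ has the following examples.

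- Node 1 holds $\mathbf e_1-\mathbf e_i$ for $2\le i\le k$, with loss $t^2/2$.
- Node 1 also holds every $\mathbf e_i$, with loss $-\beta_\xi t/\sqrt k$.
- Node $p\ge2$ holds $\mathbf e_i$, with loss $t^2/2$, exactly when $\xi_{ip}=1$.

Thus $f(w)=\sum_\xi f_\xi(w_\xi)$, where

$$f_\xi(x)=\frac\lambda2\|x\|^2+\frac12\sum_{i\ge2}(x_1-x_i)^2+\frac12\sum_{i,p}\xi_{ip}x_i^2-\beta_\xi\,\omega\cdot x.$$

The Hessian has eigenvalues between $\lambda$ and $k+P$, so $\kappa\le\lambda^{-2}$. We have $f(0)=0$. The block $\xi=0$ has minimum value $-\beta_0^2/(2\lambda)=-1/2$, so $f^\star\le-1/2$. A successful output must therefore satisfy $f(w)\le-1/4$.

*The constant $\Gamma$.* By Lemma 3(c) it suffices to treat one block. Add a vertex $0$ with $\mathbf e_0=0$, and regard the examples as edges. As in the proof of Lemma 3(e), a separable $c$ is an acyclic flow. Counting the imbalance at vertex 0, it decomposes into simple paths of total weight at most $\|u\|_1$.

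Every edge touches vertex 0 or vertex 1, so a simple path has at most four edges. Hence

$$\sum_p\|u_p\|\le\sqrt2\,\|c\|_1\le4\sqrt2\,\|u\|_1\le6\sqrt k\,\|u\|,$$

and $\Gamma\le6\sqrt k$.

*The degree of the output.* Say that a vector has degree at most $d$ if its blocks are $\beta_\xi\,q(\xi)$, for an $\mathbb R^k$-valued polynomial $q$ of degree at most $d$. The vectors $b_p$ have degree 0.

A polynomial in $H_1$ acts in the same way on all blocks, so it does not raise the degree. For $p\ge2$, the matrix $H_p$ is diagonal with entries $\lambda+P\xi_{ip}$. Any polynomial in it has entries that are affine in the bits $\xi_{ip}$. So a whole phase of local computation raises the degree by at most one.

After $t$ passes, the output $w$ therefore has degree at most $d=t+1$. If $d>\nu/2$ the claimed bound holds, so assume $d\le\nu/2$.

Let $\pi(j)$ be the mean of $\lambda\,\omega\cdot q(\xi)$ over all $\xi$ with $|\xi|=j$. A product of $h$ distinct bits has mean $\binom jh/\binom\nu h$ over this set. So $\pi$ is a polynomial of degree at most $d$.

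*The value of the output.* Suppose $\xi\ne0$, and choose $i_0$ and $p$ with $\xi_{i_0p}=1$. Put $Q=\sum_{i\ge2}(x_1-x_i)^2+x_{i_0}^2$. Each $x_i$ is a signed sum of at most three of the quantities squared in $Q$. Hence $(\omega\cdot x)^2\le\|x\|^2\le3kQ$, and

$$f_\xi(x)\ge\frac{(\omega\cdot x)^2}{6k}-\beta_\xi\,\omega\cdot x.$$

For $\xi=0$ we use $f_0(x)\ge-\beta_0\,\omega\cdot x$.

Substitute $x=\beta_\xi q(\xi)$, sum over $\xi$, and apply Jensen's inequality at each level $|\xi|=j$. This gives

$$f(w)\ge-\pi(0)+\sum_{j=1}^\nu\Big(\frac{\pi(j)^2}{6k\lambda}-\pi(j)\Big).$$

Put $Z=\big(\sum_{j\ge1}\pi(j)^2\big)^{1/2}$ and $\Lambda=e^{3(d+1)^2/\nu}$. By Lemma 9 and the Cauchy–Schwarz inequality,

$$f(w)\ge\frac{Z^2}{6k\lambda}-(\sqrt\Lambda+\sqrt\nu)Z\ge-\frac{3k\lambda}2(\sqrt\Lambda+\sqrt\nu)^2\ge-3k\lambda(\Lambda+\nu).$$

So $f(w)\le-1/4$ forces $\Lambda\ge1/(12k\lambda)-\nu$. Since $\lambda^{-1/2}\ge24\nu\ge24k$, this implies $\Lambda\ge\lambda^{-1/2}$. Taking logarithms gives

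$$t+2=d+1\ge\sqrt{\nu\ln(1/\lambda)/6}.\qquad∎$$
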